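\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,hmargin=32mm,vmargin=35mm]{geometry}
\usepackage{lmodern,amsmath,amssymb,mathtools,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\alph*),itemsep=0ex,topsep=0.5ex}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rg}{\mathbb{G}}
\newcommand{\pmax}{p_{\textup{max}}}
\newcommand{\gc}{\gamma_{\textup{crit}}}
\newcommand{\qcn}[1][\gamma]{\omega^{(#1)}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}
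\renewcommand{\phi}{\varphi}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1:}\ }

\title{Critical quasi-cliques in inhomogeneous random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-clique number $\qcn(G)$ is the largest order of a subgraph of $G$ with edge density at least $\gamma$. Bogerd (2020) found its asymptotics in dense inhomogeneous random graphs whose continuous kernel is maximal on the diagonal, for fixed $\gamma$ above the largest edge probability $\pmax<1$. This paper describes the phase transition at $\gamma=\pmax$. If the maximum is unique and the kernel falls off from it like a power $a$, we determine $\qcn[\gamma_n](G)$ to first order for every sequence $\gamma_n\to\pmax$. In the critical window it has order $N\asymp n^{2a/(2a+1)}$, its scaling function is given by a Parisi formula, and its fluctuations have order exactly $\sqrt N$. We also show, for a dense class of twice continuously differentiable kernels that need not be maximal on the diagonal, that the order at the critical density is $n^{4/5}$, $n^{2/3}$ or $n^{2/3}(\log n)^{1/3}$.
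\end{abstract}

\section{Introduction}
Consider a finite simple graph $G=(V,E)$, and write $e(S)$ for the number of edges with both ends in $S\subseteq V$. Given $\gamma\in[0,1]$, the set $S$ is a \emph{$\gamma$-quasi-clique} when $e(S)\ge\gamma\binom{|S|}{2}$. The case $\gamma=1$ gives the cliques of $G$. Smaller values of $\gamma$ were proposed in \cite{Abello} to describe communities in which some edges are missing. To judge whether such a community is significant, one needs to know how large a quasi-clique can arise by chance.

In an Erd\H{o}s-R\'{e}nyi random graph with edge probability $p<\gamma$, the largest quasi-clique has logarithmic size, and this size takes one of two consecutive values with high probability \cite{Balister,Matula}. For $p>\gamma$ the whole graph is a quasi-clique, so the transition is discontinuous \cite{Veremyev}. The related problem of the densest subgraph of a given order has been studied for polynomial orders \cite{GZ,ECG} and, in a Gaussian model, for linear orders \cite{GJS}. In inhomogeneous random graphs, logarithmic clique numbers were determined in \cite{DHM,BCH}, and polynomial clique numbers were found in \cite{McKinley} when the edge probabilities approach one.

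Quasi-cliques in inhomogeneous random graphs were studied by Bogerd \cite{Bogerd}, see also \cite{BBJ}. For a continuous kernel that attains its maximum $\pmax$ on the diagonal, and a fixed $\gamma>\pmax$, he showed that with high probability the largest quasi-clique has size
\begin{equation}\label{eq:bogerd}
(1+o(1))\,\frac{2\log(n)}{D(\gamma,\pmax)}\,,
\end{equation}
where $D$ is the Kullback-Leibler divergence of Bernoulli distributions. Thus the inhomogeneity enters only through $\pmax$. The expression \eqref{eq:bogerd} is infinite at $\gamma=\pmax$, which leaves open how quasi-cliques pass from logarithmic to linear size.

This paper answers that question for kernels with a single maximum, located on the diagonal, from which they fall off like a power $a$. Two effects compete here. The $k$ vertices nearest to the maximum have edge probabilities about $(k/n)^a$ below $\pmax$, while the freedom to choose among nearby vertices raises the density by about $k^{-1/2}$. These balance at $k\asymp n^{2a/(2a+1)}$. On this scale the largest quasi-clique is the ground state of a spin glass in a confining potential. We obtain its size to first order for every sequence $\gamma_n\to\pmax$, and the order of its fluctuations in the critical window. For smooth kernels that satisfy a non-degeneracy condition, we also find the critical order without assuming that the maximum is on the diagonal.

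\section{Model and results}\label{sec:results}
Let $\qcn(G)$ denote the size of the largest $\gamma$-quasi-clique in $G$. A \emph{kernel} is a symmetric function $\kappa:[0,1]^2\to(0,1)$, which in this paper is always continuous and does not depend on $n$. To sample $G\sim\rg(n,\kappa)$, give the vertices $i\in[n]$ independent weights $W_i\sim\text{Unif}(0,1)$. Given the weights, join each pair $i\neq j$ independently with probability
\[
p_{ij}\coloneqq\kappa(W_i,W_j)\,.
\]
Our first two results use the following description of the kernel near its maximum.

\begin{assumption}\label{ass}
The kernel attains its maximum $\pmax$ only at one point $(c,c)$. Let $T$ be $\R$, $[0,\infty)$ or $(-\infty,0]$, according as $0<c<1$, $c=0$ or $c=1$. There are $a>0$ and a continuous function $Q:T^2\to[0,\infty)$, positive outside the origin and with $Q(sx,sy)=s^aQ(x,y)$ for $s>0$, such that
\[
\pmax-\kappa(c+x,c+y)=(1+o(1))\,Q(x,y)\,,\qquad\text{as }(x,y)\to(0,0)\,.
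\]
\end{assumption}

Under this assumption we define
\[
\sigma\coloneqq\sqrt{\pmax(1-\pmax)}\,,\qquad N\coloneqq\bigl(\sigma^2n^{2a}\bigr)^{1/(2a+1)}\,.
\]
We describe a set of vertices by the fraction $u(x)$ of vertices that it uses at each rescaled weight $x$. Let $\cU$ be the set of step functions $u:T\to[0,1)$ with finitely many break points, all rational, and with $\int u=1$. The loss in density caused by the kernel is measured by
\[
\cQ(u)\coloneqq\iint Q(x,y)\,u(x)\,u(y)\,dx\,dy\,,\qquad \cQ_{\min}\coloneqq\inf_{u\in\cU}\cQ(u)>0\,.
\]
The gain caused by the random edges is a zero-temperature Parisi functional, of the type found in \cite{AC,GJS}. Let $\zeta:[0,1)\to[0,\infty)$ be a nondecreasing step function and let $Z$ be standard normal. Put $\Phi_\zeta(1,y)\coloneqq\max(y,0)$. Going backwards through the steps $[q,q')$ of $\zeta$, with $z$ the value of $\zeta$ on the step, define
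\begin{equation}\label{eq:recursion}
\Phi_\zeta(q,y)\coloneqq\frac1z\log\E\exp\Bigl(z\,\Phi_\zeta\bigl(q',y+\sqrt{q'-q}\,Z\bigr)\Bigr)\,.
\end{equation}
For $z=0$ this is read as an ordinary expectation. Finally, let
\begin{align}
\cP(u)&\coloneqq\inf_\zeta\biggl\{\int_T\inf_{\lambda\in\R}\bigl(\Phi_\zeta(0,\lambda)-\lambda u(x)\bigr)\,dx-\frac12\int_0^1q\,\zeta(q)\,dq\biggr\}\,,\label{eq:parisi}\\
\theta(m)&\coloneqq\sup_{u\in\cU}\Bigl\{2m^{-1/2}\,\cP(u)-m^a\cQ(u)\Bigr\}\,,\qquad m>0\,.\label{eq:theta}
\end{align}
Our main result is that the inverse of $\theta$ describes the entire transition.

\begin{theorem}\label{thm:main}
Let $\kappa$ satisfy Assumption~\ref{ass} and let $G\sim\rg(n,\kappa)$. Then $\theta$ is a continuous decreasing bijection from $(0,\infty)$ to $\R$. Let $\Psi$ be its inverse. Given any sequence $\gamma_n\to\pmax$, define
\[
t_n\coloneqq\frac{(\gamma_n-\pmax)\sqrt N}{\sigma}\,,\qquad\omega_n\coloneqq N\,\Psi(t_n)\,.
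\]
Then, for every $\epsilon>0$,
\begin{equation}\label{eq:main}
\P\Bigl(\qcn[\gamma_n](G)\in\bigl[(1-\epsilon)\omega_n,(1+\epsilon)\omega_n\bigr]\Bigr)\to1\,,\qquad\text{as }n\to\infty\,.
\end{equation}
Moreover, as $t\to\infty$,
\begin{equation}\label{eq:tails}
\Psi(t)\sim\Bigl(8+\frac4a\Bigr)\frac{\log(t)}{t^2}\,,\qquad\Psi(-t)\sim\Bigl(\frac{t}{\cQ_{\min}}\Bigr)^{1/a}\,.
\end{equation}
\end{theorem}

The critical window therefore has width of order $n^{-a/(2a+1)}$. On its two sides, \eqref{eq:tails} gives
\[
\omega_n\sim\begin{dcases}
\frac{2\log\bigl(n\,(\gamma_n-\pmax)^{2+1/a}\bigr)}{D(\gamma_n,\pmax)}&\text{if }t_n\to\infty\,,\\
n\,\Bigl(\frac{\pmax-\gamma_n}{\cQ_{\min}}\Bigr)^{1/a}&\text{if }t_n\to-\infty\,.
\end{dcases}
\]
In particular, as $\gamma_n\downarrow\pmax$, the formula \eqref{eq:bogerd} remains valid exactly when $\gamma_n-\pmax=n^{-o(1)}$.

We give two examples. The first is a rank-1 kernel $\kappa(x,y)=\phi(x)\phi(y)$, with $\phi$ continuous and increasing and $0<\phi'(1)<\infty$. Here $a=1$, so the critical quasi-clique number has order $n^{2/3}$.

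The second is a twice continuously differentiable kernel whose unique maximum $(c,c)$ is interior and has a negative definite Hessian. Then $a=2$ and $Q(x,y)=\frac\chi2(x^2+y^2)+\chi'xy$, where $\chi=-\partial_x^2\kappa(c,c)>|\chi'|$. If the probability density $u$ has mean $\bar u$ and variance $\Var(u)$, then $\cQ(u)=\chi\Var(u)+(\chi+\chi')\bar u^2$. Rational translations preserve $\cP(u)$ and make $\bar u$ arbitrarily small, so the last term can be dropped in \eqref{eq:theta}. Rescaling $m$ now gives $\Psi(t)=\chi^{-2/5}\Psi_*(\chi^{-1/5}t)$, with the same function $\Psi_*$ for all these kernels. At the critical point,
\[
\frac{\qcn[\pmax](G)}{n^{4/5}}\to\Bigl(\frac{\sigma}{\chi}\Bigr)^{2/5}\,\sup_{u\in\cU}\Bigl(\frac{2\,\cP(u)}{\Var(u)}\Bigr)^{2/5}\qquad\text{in probability}\,.
\]

For fixed $\gamma>\pmax$, it was suggested in \cite{Bogerd} that the quasi-clique number may be concentrated on two values. Our next result shows that this does not hold in the critical window, and gives the correct width there.

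\begin{theorem}\label{thm:fluct}
In the setting of Theorem~\ref{thm:main}, suppose that $t_n$ is bounded, and let $k_n$ be an integer median of $\qcn[\gamma_n](G)$. Then $(\qcn[\gamma_n](G)-k_n)/\sqrt N$ is tight, while $\P(\qcn[\gamma_n](G)\in I_n)\to0$ for every deterministic sequence of intervals $I_n$ of length $o(\sqrt N)$.
\end{theorem}

We now drop Assumption~\ref{ass}. For a probability measure $\nu$ on $[0,1]$, let
\[
\kappa(\nu)\coloneqq\iint\kappa\,d\nu\,d\nu\,,\qquad\gc\coloneqq\max_\nu\kappa(\nu)\,.
\]
We have $\gc=\pmax$ when the kernel is maximal on the diagonal. Call $\kappa$ \emph{non-degenerate} if the maximizing measure $\mu$ is unique, consists of finitely many atoms $c_1,\dots,c_r$ with masses $\alpha_s>0$, and there is $b>0$ such that for all $\nu$
\begin{equation}\label{eq:nondeg}
\gc-\kappa(\nu)\ge b\int h\,d\nu\,,\qquad\text{where}\quad h(x)\coloneqq\min_s|x-c_s|^{a_s}\,.
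\end{equation}
Here $a_s=2$ if $c_s\in(0,1)$, and $a_s=1$ if $c_s\in\{0,1\}$.

\begin{theorem}\label{thm:general}
Let $\kappa$ be a twice continuously differentiable kernel and let $G\sim\rg(n,\kappa)$. With high probability, $\qcn(G)=\Theta(\log n)$ for fixed $\gamma\in(\gc,1]$, and $\qcn(G)=\Theta(n)$ for fixed $\gamma<\gc$. If $\kappa$ is non-degenerate, then with high probability
\[
\qcn[\gc](G)=\begin{cases}
\Theta(n^{4/5})&\text{if all atoms of $\mu$ lie in }(0,1)\,,\\
\Theta(n^{2/3})&\text{if all atoms of $\mu$ lie in }\{0,1\}\,,\\
\Theta(n^{2/3}(\log n)^{1/3})&\text{otherwise}\,.
\end{cases}
\]
All three cases occur, and the non-degenerate kernels are dense among the twice continuously differentiable kernels in the $C^2$ norm.
\end{theorem}

Note that Theorem~\ref{thm:general} gives no leading constant. With several atoms, the edge variances $\kappa(c_s,c_t)(1-\kappa(c_s,c_t))$ need not form a positive semidefinite matrix, and the Gaussian comparison that we use is then unavailable. The recent work on non-convex spin glasses in \cite{CHI} may help here. We also do not identify a limit law in Theorem~\ref{thm:fluct}. Finally, our critical results do not cover kernels with a flat maximum, such as constant kernels.

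\section{Proofs}
We say that events hold with high probability if their probability tends to one, and $o_\P$ and $O_\P$ have their usual meaning. All asymptotic arguments apply equally along subsequences. The letter $C$ denotes large constants that may change between occurrences. We use the inequalities of Hoeffding, Chernoff and Slepian, Gaussian concentration, and the Efron-Stein inequality $\Var(M)\le\sum_i\E(M-M^{(i)})_+^2$, where $M^{(i)}$ is obtained by resampling the $i$th input of $M$. See \cite{BLM} for all of these.

For $k\ge2$, let $d_k\coloneqq\max_{|S|=k}e(S)/\binom k2$. By averaging over subsets, $d_k$ is nonincreasing in $k$. Hence
\begin{equation}\label{eq:equiv}
\qcn(G)\ge k\quad\Longleftrightarrow\quad d_k\ge\gamma\,.
\end{equation}
We abbreviate $p=\pmax$. Let $X$ be the symmetric matrix with zero diagonal and entries $X_{ij}\coloneqq\mathbf 1\{ij\in E\}-p_{ij}$. Its principal submatrix on $S$ is $X_S$, and $\|\cdot\|$ is the operator norm. With sums over the pairs $i<j$ in $S$,
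\[
e(S)-p\binom{|S|}2=X(S)-\Delta(S)\,,\qquad X(S)\coloneqq\sum X_{ij}\,,\qquad\Delta(S)\coloneqq\sum(p-p_{ij})\,.
\]
Note that $|X(S)|\le|S|\,\|X_S\|/2$. The Gaussian counterpart of $X(S)$ is
\[
H(S)\coloneqq\sum_{i<j\in S}g_{ij}+\frac1{\sqrt2}\sum_{i\in S}g_{ii}\,,\qquad\E[H(S)H(S')]=\frac{|S\cap S'|^2}{2}\,,
\]
where the $g_{ij}$ are independent standard normal variables.

\subsection{Two estimates for the random edges}
The first estimate will keep dense sets close to the maximum of the kernel.

\begin{lemma}\label{lem:norm}
Let $f:[0,1]\to[0,\infty)$ be measurable and let $s>0$. With probability at least $1-\e^{-s}$, every $S\subseteq[n]$ satisfies
\[
\|X_S\|^2\le12\Bigl(s+|S|+\sum_{i\in S}f(W_i)+n\int_0^1\e^{-f}\Bigr)\,.
\]
\end{lemma}
\begin{proof}
Condition on the weights and fix a nonempty $S$. For a unit vector $v$, Hoeffding's inequality gives $\P(|v^\top X_Sv|^2>y)\le2\e^{-y}$. The unit sphere has a $1/4$-net with at most $9^{|S|}$ points, and $\|X_S\|$ is at most twice the maximum of $|v^\top X_Sv|$ on this net. Thus $\P(\|X_S\|^2>4y)\le\e^{3|S|-y}$. Take $y=3|S|+s+\sum_{i\in S}f(W_i)+n\int\e^{-f}$, sum over $S$, and average over the weights. The total failure probability is at most
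\[
\e^{-s-n\int\e^{-f}}\;\E\prod_{i=1}^n\bigl(1+\e^{-f(W_i)}\bigr)\le\e^{-s}\,.\qedhere
\]
\end{proof}

The second estimate replaces $X$ by $\sigma H$. Its proof is a Lindeberg argument \cite{Chatterjee06}, in a version of the averaged form introduced in \cite{ECG}.

\begin{lemma}\label{lem:univ}
Condition on the weights. Let $\cF$ be a nonempty family of $k$-sets with $|\cF|\le\e^{k\ell}$, where $1\le\ell\le k$. Suppose that the standard deviation of $X_{ij}$ is within $\eta$ of $\sigma$ for every pair contained in a member of $\cF$. Then
\[
\E\Bigl|\max_{\cF}(X-\Delta)-\E\max_{\cF}(\sigma H-\Delta)\Bigr|\le Ck^{3/2}\ell^{1/2}\bigl(\eta+(\ell/k)^{1/6}\bigr)\,.
\]
\end{lemma}
\begin{proof}
Put $\beta=(\ell/k)^{1/3}\le1$. For a vector $x$ indexed by pairs $e$, let $x(S)=\sum_{e\subseteq S}x_e$ and
\[
f(x)\coloneqq\frac1\beta\log\sum_{S\in\cF}\exp\bigl(\beta x(S)-\beta\Delta(S)\bigr)\,.
\]
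This is within $k\ell/\beta$ of $\max_\cF(x-\Delta)$. The derivatives $\pi_e\coloneqq\partial_ef\in[0,1]$ satisfy $\sum_e\pi_e=\binom k2$ and $\partial_e\pi_e=\beta\pi_e(1-\pi_e)$. Hence $|\partial_e^3f|\le\beta^2\pi_e$, and changing $x_e$ by $y$ changes $\pi_e$ by a factor between $\e^{-|y|}$ and $\e^{|y|}$.

Let $Y_e=\Var(X_e)^{1/2}g_e$. Form a vector $Z^\tau$ by taking, independently for each $e$, the coordinate $X_e$ with probability $\tau$ and $Y_e$ otherwise. The derivative of $\E f(Z^\tau)$ in $\tau$ is the sum over $e$ of the expected change in $f$ when coordinate $e$ is switched from $Y_e$ to $X_e$. Expand both values around $x_e=0$. The terms up to second order cancel. The remainder is at most $C\beta^2\,\E\pi_e(Z^\tau|_{x_e=0})$, which is at most $C\beta^2\,\E\pi_e(Z^\tau)$. Summing over $e$ and integrating over $\tau$ gives
\[
\Bigl|\E\max_\cF(X-\Delta)-\E\max_\cF(Y-\Delta)\Bigr|\le C(\beta^2k^2+k\ell/\beta)\le Ck^{4/3}\ell^{2/3}\,.
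\]
Each $Y(S)-\sigma H(S)$ is Gaussian with variance at most $\eta^2k^2+k$, so $\E\max_\cF|Y-\sigma H|\le C(\eta k+\sqrt k)\sqrt{k\ell}$. Finally, resampling $X_e$ can lower $\max_\cF(X-\Delta)$ only if $e$ lies in a chosen maximizer, and then by at most one. By the Efron-Stein inequality this maximum has variance at most $k^2$.
\end{proof}

\subsection{The Gaussian model}
For a family $\cF$ of $k$-sets, let $w(\cF)\coloneqq k^{-1/2}\,\E\max_\cF H\ge0$, with $w(\cF)=0$ if $k=0$. Let $\cF_1$ and $\cF_2$ be families of $k_1$-sets and $k_2$-sets on disjoint ground sets. Then
\begin{equation}\label{eq:super}
w\bigl(\{S_1\cup S_2:S_1\in\cF_1,\,S_2\in\cF_2\}\bigr)\ge w(\cF_1)+w(\cF_2)\,.
\end{equation}
Indeed, the fields $H(S_1\cup S_2)/\sqrt{k_1+k_2}$ and $H(S_1)/\sqrt{k_1}+H(S_2)/\sqrt{k_2}$ have equal variances. The first has smaller covariances, because $(q_1+q_2)^2/(k_1+k_2)\le q_1^2/k_1+q_2^2/k_2$. So \eqref{eq:super} follows from Slepian's inequality. This is the comparison of Guerra and Toninelli \cite{GT}, normalized by the size of the set.

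The next lemma identifies $\cP$ as a ground state energy. For two blocks, a formula of this kind is \cite[Theorem~2.1]{GJS}. We write $|\rho|=\sum_s\rho_s$.

\begin{lemma}\label{lem:parisi}
For each $r\ge1$ there is a continuous concave function $w:[0,1]^r\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item Let $L\to\infty$, let $V_1,\dots,V_r$ be disjoint with $|V_s|/L\to1$, and let $0\le k_s\le|V_s|$ be integers with $k_s/L\to\rho_s$. Then
\[
L^{-3/2}\,\E\max\Bigl\{H(S):S\subseteq\textstyle\bigcup_sV_s,\ |S\cap V_s|=k_s\text{ for all }s\Bigr\}\to|\rho|^{1/2}w(\rho)\,.
\]
\item Let $j\ge1$ be an integer. If $u\in\cU$ takes the values $\rho_1,\dots,\rho_r$ on $r$ disjoint intervals of length $1/j$ and vanishes elsewhere, then $\cP(u)=w(\rho)/j$.
\end{enumerate}
\end{lemma}
\begin{proof}
\step{Existence of the limit}
Suppose first that $\rho$ is rational, $|V_s|=L$ and $k_s=\rho_sL$, with $L$ running through the multiples of a common denominator. Then the limit in (a) exists by \eqref{eq:super} and Fekete's lemma.

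We have $H(S)=\frac12\mathbf 1_S^\top\Gamma\mathbf 1_S$ for a symmetric Gaussian matrix $\Gamma$ with $\E\|\Gamma\|\le C\sqrt L$. So the limit is at most $C|\rho|$, and $|H(S)-H(S')|\le C\|\Gamma\|\sqrt{L\,|S\triangle S'|}$. If the block sizes and the $k_s$ change by $\delta L$ in total, then each admissible set can be made admissible again by at most $2\delta L$ insertions and deletions. The expected maximum thus changes by at most $C\delta^{1/2}L^{3/2}$. This proves (a) in general, with $w$ continuous and $w(0)=0$. Splitting each block into two halves and using \eqref{eq:super} gives midpoint concavity, and hence concavity.

By compactness, the convergence in (a) is uniform in $(k_s)$. There are $O(L^r)$ choices of $(k_s)$, so Gaussian concentration also gives
\begin{equation}\label{eq:gaussconc}
\E\max_{(k_s)}\bigl|\max H-\E\max H\bigr|=O\bigl(L\sqrt{\log L}\bigr)\,,
\end{equation}
where the inner maxima are those in (a).

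\step{Positive temperature}
In (b) we have $|\rho|=j$. Blocks with $\rho_s=0$ affect neither side, since $\inf_\lambda\Phi_\zeta(0,\lambda)=0$. So we may assume $\rho\in(0,1)^r$. Take $|V_s|=L$ and $k=jL$. For $\beta>0$ and $\lambda\in\R^r$, consider
\begin{align*}
f_\beta(\lambda)&\coloneqq\lim_{L\to\infty}\frac1{\beta k}\,\E\log\sum_S\exp\Bigl(\frac{\beta H(S)}{\sqrt k}-\frac{\beta^2|S|^2}{4k}+\beta\sum_s\lambda_s|S\cap V_s|\Bigr)\,,\\
E_\beta&\coloneqq\inf_{\lambda\in\R^r}\Bigl\{f_\beta(\lambda)-\frac{\lambda\cdot\rho}j\Bigr\}+\frac\beta4\,,
\end{align*}
where the sum is over all subsets of $\bigcup_sV_s$. The limit exists by the theorem quoted below. We show that $E_\beta$ tends to both $w(\rho)/j$ and $\cP(u)$ as $\beta\to\infty$.

The sum has $2^{rL}$ terms. Replacing it by its largest term and using (a) and \eqref{eq:gaussconc}, we get, uniformly in $\lambda$,
\[
f_\beta(\lambda)=\max_{\rho'\in[0,1]^r}\Bigl\{\sqrt{1+\delta}\,\frac{w(\rho')}j-\frac\beta4(1+\delta)^2+\frac{\lambda\cdot\rho'}j\Bigr\}+O(1/\beta)\,,\qquad\delta\coloneqq\frac{|\rho'|}j-1\,.
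\]
The choice $\rho'=\rho$ gives $E_\beta\ge w(\rho)/j-O(1/\beta)$. Conversely, let $y$ be a supergradient of $w$ at the interior point $\rho$. Since $w$ is bounded, $\sqrt{1+\delta}\,w(\rho')\le w(\rho)+y\cdot(\rho'-\rho)+C|\delta|$. The choice $\lambda_s=\beta/2-y_s$ then gives
\[
E_\beta\le\frac{w(\rho)}j+\max_\delta\Bigl\{C|\delta|-\frac{\beta\delta^2}4\Bigr\}+O(1/\beta)=\frac{w(\rho)}j+O(1/\beta)\,.
\]

\step{The Parisi formula}
We use the Parisi formula for vector spins, which goes back to \cite{Talagrand,Panchenko}, in the form proved by Chen and Mourrat \cite[Theorem~1.1 and (1.14)]{CM}. Let $H_L$ be a centered Gaussian field on $\R^{r\times L}$ with covariance $L\xi(\tau\tau'^\top/L)$, where $\xi$ is a convex polynomial with $\xi(0)=0$. Let $P_1$ be a compactly supported probability measure on $\R^r$, and let $t>0$. Then
\begin{multline*}
-\lim_{L\to\infty}\frac1L\,\E\log\int\exp\Bigl(\sqrt{2t}\,H_L(\tau)-tL\,\xi(\tau\tau^\top/L)\Bigr)\,dP_1^{\otimes L}(\tau)\\
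=\sup_{\mathbf q}\Bigl\{\psi(\mathbf q)-t\int_0^1\xi^*(\mathbf q/t)\Bigr\}\,.
\end{multline*}
The supremum is over bounded, right-continuous, nondecreasing paths $\mathbf q$ of positive semidefinite matrices, and $\xi^*(A)=\sup_{B\succeq0}\{\tr(AB)-\xi(B)\}$. The functional $\psi$ is
\[
\psi(\mathbf q)=-\E\log\iint\exp\bigl(\sqrt2\,z^{\mathbf q}(\alpha)\cdot\tau-\tau^\top\mathbf q(1-)\tau\bigr)\,dP_1(\tau)\,d\mathfrak R(\alpha)\,,
\]
where $\mathfrak R$ is the Poisson-Dirichlet cascade with uniform overlap $\alpha\wedge\alpha'$, and $z^{\mathbf q}$ is centered Gaussian with covariance $\mathbf q(\alpha\wedge\alpha')$. It is Lipschitz in $L^1$ \cite[Proposition~3.1]{CM}. By \cite[Theorem~1.2]{CM}, the supremum is attained at $\mathbf q=t\nabla\xi(\mathbf p)$ for another such path $\mathbf p$.

As in \cite{Chen}, we group one vertex from each block into a vector spin in $\{0,1\}^r$. We take $H_L=H/\sqrt k$, $\xi(A)=(\tr A)^2/(2j)$, $t=\beta^2/2$ and $P_1(\tau)\propto\e^{\beta\lambda\cdot\tau}$. Since $\nabla\xi$ is a multiple of the identity matrix $I$, it suffices to use the paths $\mathbf q=t\pi I$, where $\pi\ge0$ is a nondecreasing scalar step function. For these, $\xi^*(\pi I)=j\pi^2/2$, and $\psi$ splits over the $r$ coordinates.

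Put $v=\pi(1-)$ and $\zeta(q)=\beta\operatorname{Leb}\{\pi\le q\}$ for $q\in[0,v)$, so that $\int_0^1\pi^2=v^2-\frac2\beta\int_0^vq\zeta(q)\,dq$. The cascade average is given by the usual recursion \cite[Chapter~2]{PanchenkoBook}. This is \eqref{eq:recursion}, started at time $v$ from $\phi_\beta(y)\coloneqq\beta^{-1}\log(1+\e^{\beta y})$. Denoting its solution by $\Phi^{\beta,v}_\zeta$, we obtain
\[
f_\beta(\lambda)=\inf_{v,\zeta}\Bigl\{\frac1j\sum_s\Phi^{\beta,v}_\zeta\Bigl(0,\lambda_s-\frac{\beta v}2\Bigr)+\frac{\beta v^2}4-\frac12\int_0^vq\,\zeta(q)\,dq\Bigr\}\,,
\]
where $v\ge0$ and $\zeta:[0,v)\to[0,\beta)$ is a nondecreasing step function. After shifting $\lambda$, this shows that $E_\beta=\inf_{v,\zeta}J(v,\zeta)$ with
\[
J(v,\zeta)\coloneqq\frac1j\sum_s\inf_{\lambda\in\R}\bigl(\Phi^{\beta,v}_\zeta(0,\lambda)-\lambda\rho_s\bigr)-\frac12\int_0^vq\,\zeta(q)\,dq+\frac\beta4(1-v)^2\,.
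\]

\step{Zero temperature}
We have $0\le\phi_\beta(y)-\max(y,0)\le\log(2)/\beta$. Taking $v=1$ therefore gives $\limsup_\beta E_\beta\le\cP(u)$. It also gives $J(1,\zeta)\ge\cP(u)$ for every nondecreasing step function $\zeta\ge0$. It remains to show that other values of $v$ do no better. For $0\le z\le\beta$ and $\delta\ge0$,
\begin{equation}\label{eq:mink}
\frac1z\log\E\exp\bigl(z\,\phi_\beta(y+\sqrt\delta\,Z)\bigr)\ge\phi_\beta(y+z\delta/2)\,,
\end{equation}
with equality for $z=\beta$. This is the reverse Minkowski inequality $\|1+Y\|_{z/\beta}\ge1+\|Y\|_{z/\beta}$ for $Y=\e^{\beta(y+\sqrt\delta Z)}$, or Jensen's inequality if $z=0$.

If $v<1$, extend $\zeta$ by the value $\beta$ on $[v,1)$. The equality case of \eqref{eq:mink} and $|\rho|=j$ give
\[
J(1,\zeta)-J(v,\zeta)=\frac\beta2(1-v)-\frac\beta4(1-v^2)-\frac\beta4(1-v)^2=0\,.
\]
If $v>1$, then \eqref{eq:mink} gives $\Phi^{\beta,v}_\zeta(1,y)\ge\phi_\beta(y+\frac12\int_1^v\zeta)$, and so
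\[
J(v,\zeta)-J(1,\zeta|_{[0,1)})\ge\frac12\int_1^v(q-1)\bigl(\beta-\zeta(q)\bigr)\,dq\ge0\,.
\]
Thus $E_\beta\ge\cP(u)$ for all $\beta$, which completes the proof of (b).
\end{proof}

\subsection{The size of the largest quasi-clique}
In this subsection and the next, Assumption~\ref{ass} is in force. By compactness, there are constants $0<b\le B$ such that
\begin{equation}\label{eq:peak}
b\bigl(|x-c|^a+|y-c|^a\bigr)\le p-\kappa(x,y)\le B\bigl(|x-c|^a+|y-c|^a\bigr)\qquad\text{on }[0,1]^2\,.
\end{equation}
Given $k$, we rescale the weights and the edge counts by defining
\begin{gather*}
x_i\coloneqq\frac nk(W_i-c)\,,\qquad\Lambda(S)\coloneqq\frac1k\sum_{i\in S}|x_i|^a\,,\\
A_k\coloneqq\binom k2\Bigl(\frac kn\Bigr)^a\,,\qquad Y(S)\coloneqq\frac{X(S)-\Delta(S)}{A_k}\,.
\end{gather*}
Then $\max_{|S|=k}Y(S)=(n/k)^a(d_k-p)$. As $k\to\infty$, the definition of $N$ gives
\begin{equation}\label{eq:scale}
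\sigma k^{3/2}/A_k\sim2\,(N/k)^{a+1/2}\,.
\end{equation}

\begin{lemma}\label{lem:local}
For each $m_0>0$ there is $C$ such that, for large $n$ and $m_0N\le k\le n/C$, the following hold with probability at least $1-\e^{-k/C}$.
\begin{enumerate}
\item At least $2k$ vertices have $|x_i|\le3$, and $\sum_{i=1}^n\e^{-|x_i|^a}\le Ck$.
\item Every $S$ with $|S|\le2k$ satisfies $\|X_S\|^2\le Ck(1+\Lambda(S))$.
\item Every densest $k$-set $S$ satisfies $\Lambda(S)\le C$ and $|Y(S)|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Chernoff's inequality. Part (b) is Lemma~\ref{lem:norm} with $f(x)=(n|x-c|/k)^a$ and $s=k$. By (b), \eqref{eq:peak} and \eqref{eq:scale}, every $k$-set satisfies
\[
-C\sqrt{1+\Lambda(S)}-2B\Lambda(S)\le Y(S)\le C\sqrt{1+\Lambda(S)}-2b\Lambda(S)\,.
\]
By (a), some $k$-set has $\Lambda\le3^a$. Hence $\max Y\ge-C$, and (c) follows.
\end{proof}

We can now determine the density of the densest $k$-set.

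\begin{lemma}\label{lem:density}
Let $k=o(n)$.
\begin{enumerate}
\item If $(N/k)^{a+1/2}\to z\in[0,\infty)$, then in probability
\[
(n/k)^a(d_k-p)\to F(z)\coloneqq\sup_{u\in\cU}\bigl\{2z\,\cP(u)-\cQ(u)\bigr\}<\infty\,.
\]
\item If $\ell\coloneqq(1+\frac1{2a})\log(N/k)\to\infty$ and $\ell=o(k)$, then $d_k-p=(2+o_\P(1))\,\sigma\sqrt{\ell/k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\step{Truncation in (a)}
Fix an integer $R\ge3$, and let $Y_R$ be the maximum of $Y$ over the $k$-sets in which all $|x_i|\le R$. We work on the event of Lemma~\ref{lem:local}. A densest $k$-set $S$ has at most $CkR^{-a}$ vertices with $|x_i|>R$. Replace them by vertices outside $S$ with $|x_i|\le3$, and call the result $S'$. Since $\Lambda(S\cup S')\le C$,
\[
|X(S')-X(S)|=\tfrac12\bigl|(\mathbf 1_{S'}-\mathbf 1_S)^\top X(\mathbf 1_{S'}+\mathbf 1_S)\bigr|\le Ck^{3/2}R^{-a/2}\,.
\]
Deleting a vertex does not increase $\Delta$. By \eqref{eq:peak}, each new vertex adds at most $Ck(k/n)^a$ to $\Delta$. So with high probability, and with $C$ independent of $R$,
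\begin{equation}\label{eq:trunc}
Y_R\le(n/k)^a(d_k-p)\le Y_R+CR^{-a/2}\,.
\end{equation}

\step{The limit in (a)}
Fix an integer $j\ge1$ and cut $T\cap[-R,R]$ into $r>j$ cells of length $1/j$. Let $V_s$ consist of the vertices with $x_i$ in cell $s$, and put $L=k/j$. We condition on weights for which all $|V_s|=(1+o(1))L$, as holds with high probability. Uniformly over pairs of these vertices, $p-p_{ii'}=(k/n)^a(Q(x_i,x_{i'})+o(1))$. Let $u_\rho$ be the function equal to $\rho_s$ on cell $s$ and zero elsewhere. A $k$-set $S\subseteq\bigcup_sV_s$ with $|S\cap V_s|=\rho_sL$ then satisfies
\[
|\Delta(S)/A_k-\cQ(u_\rho)|\le\eta_{R,j}+o(1)\,,
\]
where $\eta_{R,j}$ is the largest oscillation of $Q$ on a product of two cells.

Apply Lemma~\ref{lem:univ} with bounded $\ell$ and $\eta=o(1)$, followed by Lemma~\ref{lem:parisi}(a), \eqref{eq:gaussconc} and \eqref{eq:scale}. This shows that $Y_R$ is within $\eta_{R,j}+o_\P(1)$ of
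\[
\max\Bigl\{2z\,w(\rho)/j-\cQ(u_\rho):\rho\in[0,1]^r,\ |\rho|=j\Bigr\}\,.
\]
As $r>j$, the vectors with all $\rho_s<1$ are dense in this set. By Lemma~\ref{lem:parisi}(b), the maximum is therefore the supremum of $2z\cP(u)-\cQ(u)$ over those $u\in\cU$ that have the form $u_\rho$. Every $u\in\cU$ has this form for all large $R$ and for infinitely many $j$. Since $\eta_{R,j}\to0$ as $j\to\infty$, the convergence in (a) follows from \eqref{eq:trunc}. The limit is finite by Lemma~\ref{lem:local}(c).

\step{Upper bound in (b)}
Let $\delta\coloneqq(\sigma^2/k)^{1/(2a)}$, so that $n\delta=k\e^\ell$. Let $\lambda\coloneqq2\sqrt{\ell/k}/\sigma\to0$. For large $n$,
\begin{align*}
\e^{-\lambda p}\bigl(1+p_{ij}(\e^\lambda-1)\bigr)&\le\e^{-\lambda p}\bigl(1+p(\e^\lambda-1)\bigr)\,\e^{-\lambda(p-p_{ij})/2}\\
&=\exp\Bigl((1+o(1))\frac{\sigma^2\lambda^2}2-\frac\lambda2(p-p_{ij})\Bigr)\,.
\end{align*}
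Since $\lambda\sqrt k\to\infty$, \eqref{eq:peak} gives $\lambda\Delta(S)/2\ge\sqrt k\sum_{i\in S}|W_i-c|^a$ for every $k$-set. Hence $\E\,\e^{-\lambda\Delta(S)/2}\le(C\delta)^k$, and
\[
\E\sum_{|S|=k}\e^{\lambda(X(S)-\Delta(S))}\le\Bigl(\frac{\e n}k\Bigr)^k(C\delta)^k\,\e^{(1+o(1))k\ell}=\e^{(2+o(1))k\ell}\,.
\]
By Markov's inequality, $\binom k2(d_k-p)\le(2+o(1))k\ell/\lambda=(1+o(1))\sigma k^{3/2}\ell^{1/2}$ with high probability.

\step{Lower bound in (b)}
With high probability, at least $k\e^\ell/2$ vertices have $|W_i-c|\le\delta$. From these form $k$ disjoint groups of size $\lfloor\e^\ell/2\rfloor$, and let $\cF$ consist of the sets with one vertex from each group. The values $H(\{i\})$ in one group are independent with variance $1/2$, so their expected maximum is $(1+o(1))\sqrt\ell$. Repeated use of \eqref{eq:super} gives $\E\max_\cF H\ge(1-o(1))k^{3/2}\ell^{1/2}$. On $\cF$ we have $\Delta\le Bk^2\delta^a=O(k^{3/2})$. Lemma~\ref{lem:univ} now gives $\binom k2(d_k-p)\ge(1-o_\P(1))\sigma k^{3/2}\ell^{1/2}$.
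\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:parisi} shows that $\cP\ge0$. So $F$ is finite, convex and nondecreasing on $[0,\infty)$, and hence continuous, with $F(0)=-\cQ_{\min}$. Here $\cQ_{\min}>0$ because each $u\in\cU$ has at least half of its mass outside $[-1/4,1/4]$. It follows that $\theta(m)=m^aF(m^{-a-1/2})$ is continuous. It is strictly decreasing, since $\theta(m)-\theta(m')\ge(m'^a-m^a)\cQ_{\min}$ for $m<m'$. We claim that
\begin{equation}\label{eq:thetatails}
\theta(m)\sim\begin{cases}-\cQ_{\min}\,m^a&\text{as }m\to\infty\,,\\[2pt]
2\sqrt{(1+\frac1{2a})\log(1/m)/m}&\text{as }m\to0\,.\end{cases}
\end{equation}
The first statement is the continuity of $F$ at zero. For the second, note that Lemma~\ref{lem:density}(a) gives $\sqrt N(d_{\lceil mN\rceil}-p)/\sigma\to\theta(m)$ in probability for each fixed $m$. Given $m_i\to0$, choose $n_i$ so large that the error for $m=m_i$ is at most one with probability at least $1-1/i$, and that $m_iN\ge i\log(1/m_i)$. Lemma~\ref{lem:density}(b) applies along $(n_i)$, and comparing the two estimates proves the claim. Thus $\theta$ is a bijection onto $\R$, and inverting \eqref{eq:thetatails} gives \eqref{eq:tails}.

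To prove \eqref{eq:main}, we may assume that $\epsilon<1$ and pass to a subsequence on which $t_n$ converges in $[-\infty,\infty]$. Let $k^\pm\coloneqq\lceil(1\pm\epsilon)\omega_n\rceil$. If $t_n\to-\infty$, then $k^\pm\asymp n|\gamma_n-p|^{1/a}=o(n)$. If $t_n\to\infty$, then $\log(N/k^\pm)/k^\pm\asymp(\gamma_n-p)^2\to0$. So Lemma~\ref{lem:density} applies to $k^\pm$ in every case. Together with \eqref{eq:thetatails} it gives
\[
\sqrt N\,(d_{k^\pm}-p)/\sigma=\theta\bigl((1\pm\epsilon)\Psi(t_n)\bigr)+o_\P(1+|t_n|)\,.
\]
By strict monotonicity and \eqref{eq:thetatails}, both $\theta((1-\epsilon)\Psi(t_n))-t_n$ and $t_n-\theta((1+\epsilon)\Psi(t_n))$ are at least a positive constant times $1+|t_n|$. Hence $d_{k^+}<\gamma_n<d_{k^-}$ with high probability, and \eqref{eq:main} follows from \eqref{eq:equiv}.
\end{proof}

\subsection{Fluctuations in the critical window}
\begin{proof}[Proof of Theorem~\ref{thm:fluct}]
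Write $\omega=\qcn[\gamma_n](G)$. Choose $m_0,m_1>0$ with $2m_0\le\Psi(t_n)\le m_1/2$ for all $n$, and let $\cK$ be the set of integers in $[m_0N,m_1N]$. By Theorem~\ref{thm:main}, $k_n\in\cK$ for large $n$, and $\omega,\omega+1\in\cK$ with high probability. Let $\cG$ be the event that the conclusions of Lemma~\ref{lem:local} hold for all $k\in\cK$. Then $\P(\cG)\ge1-\e^{-N/C}$.

\step{The slope of $d_k$}
We first show that, with high probability,
\begin{equation}\label{eq:slope}
N^{-3/2}/C\le d_k-d_{k+1}\le CN^{-3/2}\qquad\text{whenever }k,k+1\in\cK\,.
\end{equation}
Work on $\cG$, take $k\in\cK$, and let $S$ be a densest $k$-set. Choose $k$ vertices outside $S$ with $|x_i|\le3$. By Lemma~\ref{lem:local}, \eqref{eq:peak} and $(k/n)^a\le C/\sqrt k$, they send at least $pk^2-Ck^{3/2}$ edges to $S$. Therefore
\begin{equation}\label{eq:spare}
\text{some vertex $v\notin S$ has at least $pk-C\sqrt k$ neighbors in $S$}\,.
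\end{equation}
Also $d_k\le p+C/\sqrt k$, so adding $v$ to $S$ proves the right inequality in \eqref{eq:slope}.

For the left inequality it suffices to find, for some fixed $\delta>0$, a vertex whose degree in $S$ is at least $\delta\sqrt k$ below the average. Deleting it gives $d_{k-1}-d_k\ge\delta k^{-3/2}$. If there is no such vertex, then by Markov's inequality there is $A\subseteq S$ of size $\lfloor k/2\rfloor$ whose degrees in $S$ all lie in $[y,y+2\delta\sqrt k]$, for an integer $0\le y<k$.

Fix $S$, $A$ and $y$, and condition on the weights and on the edges inside $A$. These degrees are then independent. Each is a constant plus a sum of at least $k/2$ independent Bernoulli variables with means bounded away from $0$ and $1$, so its point probabilities are at most $C/\sqrt k$. The event above thus has probability at most $(C\delta)^{\lfloor k/2\rfloor}$. For weights satisfying Lemma~\ref{lem:local}(a), the number of $k$-sets with $\Lambda(S)\le C$ is at most $\e^{Ck}\prod_i(1+\e^{-|x_i|^a})\le\e^{2Ck}$. For small $\delta$, a union bound over $k$, $S$, $A$ and $y$ completes the proof of \eqref{eq:slope}.

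\step{Upper bound}
Let $M_k\coloneqq\binom k2d_k$ for $k\in\cK$. Generate the edges from independent uniform variables, with $ij\in E$ when $U_{ij}\le p_{ij}$, and choose a densest $k$-set $S$. Resampling $U_{ij}$ can lower $M_k$ only if $i,j\in S$, and then by at most one. Resampling $W_i$ can lower $M_k$ only if $i\in S$. On $\cG$ we can then replace $i$ by the vertex $v$ from \eqref{eq:spare}, so the loss is at most $|(X_S\mathbf 1)_i|+C\sqrt k$. The squared losses sum to at most $2k\|X_S\|^2+Ck^2\le CN^2$ on $\cG$, and to at most $2n^3$ always. The Efron-Stein inequality gives $\Var(d_k)\le CN^{-2}$.

By \eqref{eq:equiv}, the events $d_{k_n}\ge\gamma_n$ and $d_{k_n+1}<\gamma_n$ both have probability at least $1/2$. Together with \eqref{eq:slope} and Chebyshev's inequality, this shows that $d_{k_n}-\gamma_n=O_\P(1/N)$. Since $d_\omega\ge\gamma_n>d_{\omega+1}$, \eqref{eq:slope} gives with high probability
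\[
|\omega-k_n|\le1+CN^{3/2}|d_{k_n}-\gamma_n|=O_\P(\sqrt N)\,.
\]

\step{Lower bound}
We use the perturbation method of \cite{Chatterjee19}. We may assume that $I_n$ contains some $k\in\cK$. By \eqref{eq:slope}, up to an event of probability $o(1)$, the event $\omega\in I_n$ forces $M_k$ into a deterministic interval $I_n'$ of length $o(N)$.

Choose a constant $R$ such that, on $\cG$, every densest $k$-set has at least $k/2$ vertices in $V'\coloneqq\{i:|x_i|\le R\}$. For $s\in[0,1]$, construct $G_s$ from the same variables $U_{ij}$, but with $p_{ij}$ raised by $s/N$ for pairs inside $V'$. Let $\P_s$ be the joint law of the weights and $G_s$. With high probability $|V'|\le3Rk$. Given such weights, the likelihood ratio between any two of these graphs has second moment $(1+O(N^{-2}))^{O(N^2)}\le C$. By the Cauchy-Schwarz inequality, every event $\mathcal E$ satisfies
\begin{equation}\label{eq:contig}
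\P_s(\mathcal E)^2\le C\,\P_{s'}(\mathcal E)+o(1)\,,\qquad s,s'\in[0,1]\,.
\end{equation}

In particular $\P_s(\cG)\to1$, where $X$ is still centered at the original $p_{ij}$. On this event, Lemma~\ref{lem:local}(b) and (c) show that a densest $k$-set of $G_s$ has at least $N^2/C$ non-edges inside $V'$. For fixed $s'>s$, these become edges of $G_{s'}$ conditionally independently, each with probability at least $(s'-s)/N$. So $M_k(G_{s'})\ge M_k(G_s)+(s'-s)N/C$ with high probability.

Fix an integer $j\ge1$. With high probability, at most one of the values $M_k(G_{i/j})$ with $0\le i\le j$ lies in $I'_n$. Summing \eqref{eq:contig} over $s'=i/j$ gives $\limsup_n\P(M_k\in I_n')^2\le C/j$. Letting $j\to\infty$ completes the proof.
\end{proof}

\subsection{Kernels that need not be maximal on the diagonal}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\nu_S$ be the empirical distribution of the weights in a $k$-set $S$. Then
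\begin{equation}\label{eq:identity}
\Bigl|e(S)-\gc\binom k2-X(S)+\frac{k^2}2\bigl(\gc-\kappa(\nu_S)\bigr)\Bigr|\le\frac k2\,.
\end{equation}
Lemma~\ref{lem:norm} with $f\equiv s=\log n$ shows that, with high probability, $\|X_S\|^2\le C|S|\log n$ for all $S$. By \eqref{eq:identity}, $\qcn(G)=O(\log n)$ for $\gamma>\gc$. The matching lower bound holds because $G$ contains an Erd\H{o}s-R\'{e}nyi graph with edge probability $\min\kappa>0$, which has a clique of logarithmic size \cite{Matula}. For $\gamma<\gc$, choose $\nu$ with a bounded density and $\kappa(\nu)>\gamma$. Keep each vertex independently with probability proportional to this density at its weight. By the law of large numbers, the result is a $\gamma$-quasi-clique of linear size.

Now let $\kappa$ be non-degenerate and put $a\coloneqq\min_sa_s$. Let $\ell\coloneqq1$ in the first two cases of the theorem and $\ell\coloneqq\log n$ in the third. For a constant $K>0$, let $k\coloneqq\lceil K(n^{2a}\ell)^{1/(2a+1)}\rceil$, so that
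\begin{equation}\label{eq:K}
n\,(\ell/k)^{1/(2a)}\sim K^{-1-1/(2a)}\,k\,.
\end{equation}
By \eqref{eq:equiv}, it suffices to show that with high probability $d_k<\gc$ for large $K$, and $d_k\ge\gc$ for small $K$. Below, $C$ depends only on $\kappa$.

\step{Upper bound}
Let $K\ge1$ and apply Lemma~\ref{lem:norm} with $f=\ell+\sqrt k\,h$ and $s=k$. In all three cases $n\int\e^{-f}\le Ck$. So with high probability every $k$-set has $\|X_S\|^2\le C(k\ell+\sqrt k\,y)$, where $y\coloneqq\sum_{i\in S}h(W_i)$. If $S$ is a $\gc$-quasi-clique, then \eqref{eq:nondeg} and \eqref{eq:identity} give
\[
by\le k\bigl(\gc-\kappa(\nu_S)\bigr)\le1+C\bigl(k\ell+\sqrt k\,y\bigr)^{1/2}\,.
\]
It follows that $y\le C\sqrt{k\ell}$ and $\gc-\kappa(\nu_S)\le C\sqrt{\ell/k}$. Since the maximizer is unique, compactness shows that $\nu_S\to\mu$ weakly, uniformly over such $S$.

Take an atom $c_s$ with $a_s=a$, and a neighborhood of it on which $h(x)=|x-c_s|^a$. For large $n$, at least $\alpha_sk/2$ vertices of $S$ have their weight in this neighborhood. By the bound on $y$, at least $\alpha_sk/4$ of them satisfy $|W_i-c_s|^a\le C\sqrt{\ell/k}$. By \eqref{eq:K}, with high probability the whole graph has at most $Ck/K$ such vertices. This is a contradiction for large $K$.

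\step{Lower bound}
Let $\delta\coloneqq\eta\sqrt{\ell/k}$ for a small constant $\eta>0$, and let $V_s\coloneqq\{i:|W_i-c_s|^{a_s}\le\delta\}$. These sets are disjoint for large $n$. By \eqref{eq:K}, if $K$ is small in terms of $\eta$, then all $|V_s|\ge2k$ with high probability. In the third case, label the atoms so that $c_r\in(0,1)$. Then $|V_r|/k=n^{1/6+o(1)}$ with high probability. We condition on such weights.

Fix integers $k_s=\alpha_sk+O(1)$ with sum $k$. Every set $S$ consisting of $k_s$ vertices from each $V_s$ satisfies
\begin{equation}\label{eq:taylor}
\kappa(\nu_S)\ge\gc-C\delta\,.
\end{equation}
To see this, expand $\kappa$ around the points $(c_s,c_t)$. The second order terms, and the first order terms of the boundary atoms, are $O(\delta)$. For an interior atom, the first order coefficient $\sum_t\alpha_t\,\partial_x\kappa(c_s,c_t)$ vanishes because $\mu$ is a maximizer. Rounding contributes $O(1/k)=o(\delta)$.

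Let $k'\coloneqq\lfloor k_r/2\rfloor$. Fix a set $S_0$ with $k_s$ vertices from $V_s$ for $s<r$, and $k_r-k'$ vertices from $V_r$. In $V_r\setminus S_0$ form $k'$ disjoint groups of size $m$, where $m=2$ in the first two cases and $m=\lfloor n^{1/7}\rfloor$ in the third. From each group add to $S_0$ a vertex that maximizes $\sum_{j\in S_0}X_{ij}$, and call the resulting set $S$.

These sums are independent and centered, with variance between $k/C$ and $k$. By the Berry-Esseen theorem, the maximum in each group has mean at least $\sqrt{k\ell}/C$. (In the third case, each sum exceeds $\sqrt{k\log n}/C$ with probability at least $n^{-1/8}$.) The $k'$ maxima are independent, and each has variance at most $mk=o(k^2)$. The pairs inside $S_0$ and inside $S\setminus S_0$ were not used in the selection, so they contribute $O_\P(k)$ to $X(S)$. Hence $X(S)\ge k^{3/2}\ell^{1/2}/C$ with high probability. By \eqref{eq:taylor}, the remaining terms in \eqref{eq:identity} cost at most $C\eta k^{3/2}\ell^{1/2}$. For small $\eta$, the set $S$ is therefore a $\gc$-quasi-clique.

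\step{Density of the non-degenerate kernels}
Symmetric polynomials are dense in the $C^2$ norm, so let $\kappa$ be a polynomial. Then $\kappa(\nu)$ depends on finitely many moments of $\nu$, and Carath\'eodory's theorem gives a maximizer $\mu$ with finitely many atoms $c_s$ and masses $\alpha_s>0$. On $[0,1]$, the function $\tilde h(x)\coloneqq\prod_s|x-c_s|^{a_s}$ is a polynomial with $\tilde h\ge h/C$. Choose polynomials $L_s$ with $L_s(c_t)=\mathbf 1\{s=t\}$. For small $\eta>0$, define the kernel
\[
\kappa_\eta(x,y)\coloneqq\kappa(x,y)-\eta\Bigl(\tilde h(x)+\tilde h(y)+\sum_s\bigl(L_s(x)-\alpha_s\bigr)\bigl(L_s(y)-\alpha_s\bigr)\Bigr)\,.
\]
Then $\kappa_\eta(\nu)=\kappa(\nu)-2\eta\int\tilde h\,d\nu-\eta\sum_s(\int L_s\,d\nu-\alpha_s)^2$. So $\mu$ is the unique maximizer for $\kappa_\eta$, and \eqref{eq:nondeg} holds. Moreover, $\kappa_\eta\to\kappa$ in $C^2$ as $\eta\to0$. If we start from a constant kernel, any finitely supported $\mu$ can be used, so all three cases occur.
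\end{proof}

\end{document}
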